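# A Spherical Tukey Depth Contour for a Non-Spherical Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs, in every dimension $k\ge3$, a convex body that is not a ball but whose uniform distribution has an exactly spherical $\tau$-Tukey depth contour. The bodies are symmetric, real analytic and arbitrarily close to a ball, and the levels $\tau$ at which they occur are dense in $(0,1/2)$. Their multiple-output quantile hyperplanes have nonzero slopes for an open set of directions. Thus, at a fixed level, the hypothesis on which Guggisberg (2019) centers a Bayesian prior is not necessary for a spherical contour, even among uniform distributions on convex bodies. The construction also disproves, for all $k\ge 3$, the conjecture that a convex body with a spherical floating body is a ball. In the opposite direction, for almost every fixed level no such body exists in a sufficiently small $C^{4k}$ neighborhood of the ball.

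## 1 Introduction

The multiple-output quantiles of Hallin, Paindaveine and Šiman (2010) are hyperplanes indexed by a level $\tau$ and a direction $\mathbf u$. For fixed $\tau$ they envelope the $\tau$-Tukey depth contour. Guggisberg (2019) used this connection to elicit a prior. The prior is centered on the hypothesis $H_0$ that all slopes vanish and that the intercept does not depend on $\mathbf u$. Under $H_0$ the contour is a sphere and the absolute intercept is its radius. A footnote in Section 2.3 of that paper leaves open whether $H_0$ is also necessary for spherical contours, and gives the uniform distribution on a ball as an example.

For the uniform distribution on a convex body, the Tukey depth regions are the floating bodies of convex geometry (Nagy, Schütt and Werner, 2019). In the plane, a convex body with a circular floating body is a disc (Yaskin and Zhang, 2017, Corollary 3.8; Florentin, Schütt, Werner and Zhang, 2022, Theorem 2.3). Hence $H_0$ is necessary for bivariate uniform distributions on convex bodies. Florentin et al. (2022, Conjecture 2.2) conjectured that in every dimension a spherical floating body forces a ball. Kurusa and Ódor (2015) proved results of this kind under additional hypotheses on how the body floats.

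This paper shows that the plane is exceptional. For every $k\ge3$ there are non-spherical convex bodies with a spherical contour, at a dense set of levels, and they violate $H_0$. It also shows that the ball is locally the only example at almost every level.

The closest earlier constructions concern the Barker–Larman problem, in which hyperplanes tangent to a sphere are required to cut sections of equal area, rather than caps of equal volume. For symmetric bodies of revolution in dimension four, Haddad and Ryabogin (2026) proved rigidity under arithmetic conditions. Haddad (2026a, 2026b) then obtained approximate and exact counterexamples in that dimension; see also arXiv:2612.37667. Wegner (2008) studied expansions about the ball for Ulam's floating body problem.

Several ideas in the proof are borrowed. The failure of injectivity of the spherical cap transform at special radii goes back to Ungar (1954). The form of the Newton step follows Levi and Moser (2001). The use of badly approximable frequencies to lose only one derivative follows Bambusi and Paleari (2001), and these frequencies are selected by nested intervals as in Schmidt (1966). The main new step is an exact factorization of the linearized cap volume, valid in every dimension $k\ge 3$ (Lemma 6).

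## 2 Spherical contours and multiple-output quantiles

This section gives the notation (Section 2.1), the two theorems (Section 2.2) and their consequences for the prior (Section 2.3). Appendix A reviews the tools, and Appendices B and C contain the proofs.

### 2.1 The location model

Let $K\subset\mathbb R^k$ be a convex body, let $\mathbf Y$ be uniform on $K$, and let $\tau\in(0,1/2)$. For $\mathbf u\in\mathcal S^{k-1}$, let the columns of $\Gamma_{\mathbf u}$ be an orthonormal basis of $\mathbf u^\perp$. The quantile parameters $(\alpha_{\tau\mathbf u},\beta_{\tau\mathbf u})$ are the unique solution of the subgradient conditions

$$
Pr(\mathbf Y\in H^-)=\tau,\qquad E[\Gamma_{\mathbf u}^\top\mathbf Y\,1_{(\mathbf Y\in H^-)}]=\tau E[\Gamma_{\mathbf u}^\top\mathbf Y], \tag{1}
$$

where $H^-=\{\mathbf y:(\mathbf u-\Gamma_{\mathbf u}\beta_{\tau\mathbf u})\cdot\mathbf y<\alpha_{\tau\mathbf u}\}$ (Hallin et al., 2010). With the origin at the Tukey median, the hypothesis at level $\tau$ is

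$$
H_0:\quad \beta_{\tau\mathbf u}=\mathbf 0\ \text{ and }\ \alpha_{\tau\mathbf u}=\alpha_\tau\quad\text{for all }\mathbf u .
$$

The Tukey depth region $D_\tau$, or floating body, is the intersection of all closed halfspaces of probability $1-\tau$. It equals a given ball of positive radius if and only if every hyperplane tangent to that ball cuts off probability $\tau$. One implication is immediate, and the other is Lemma 2.1 of Florentin et al. (2022).

A body is *$\epsilon$-close to the unit ball in $C^p$* if its radial function $r$ satisfies $\|r-1\|_{C^p(\mathcal S^{k-1})}<\epsilon$.

### 2.2 Existence and local uniqueness

**Theorem 1.** *Let $k\ge3$, let $J\subset(0,1/2)$ be a nonempty open interval, and let $p\in\mathbb N$ and $\epsilon>0$. There exist $\tau\in J$ and an origin-symmetric convex body of revolution $K$, with real analytic boundary and $\epsilon$-close to the unit ball in $C^p$, such that*

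1. *$D_\tau$ is a ball of some radius $d_\tau>0$, centered at the Tukey median $\mathbf 0$;*
2. *$K$ is not a ball;*
3. *for all $\mathbf u$ in a nonempty open set, $\beta_{\tau\mathbf u}\neq\mathbf 0$ and $|\alpha_{\tau\mathbf u}|=d_\tau\sqrt{1+\|\beta_{\tau\mathbf u}\|^2}>d_\tau$.*

The proof is in Appendix B. The contour is scaled to be the unit sphere, and $K$ is sought near a ball for which the linearized cap volume has a kernel. A power series solves the problem formally, but its coefficients involve small divisors.

To obtain an exact solution, the meridian of $K$ is parametrized so that passing from one end of a tangent chord to the other is a fixed shift of the parameter. In this parametrization the linearized operator is a spherical mean plus a remainder that gains one derivative. The shift is chosen so that the small divisors lose only one derivative. The operator is then invertible, and Newton's method converges.

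The next theorem shows that the interval $J$ cannot be replaced by an arbitrary single level.

**Theorem 2.** *Let $k\ge3$. For Lebesgue almost every $\tau\in(0,1/2)$ there is $\epsilon>0$ with the following property. If a convex body is $\epsilon$-close to the unit ball in $C^{4k}$ and its region $D_\tau$ is a ball, then the body is a ball.*

No symmetry is assumed in Theorem 2. By Theorem 1, its $\epsilon$ cannot be chosen uniformly over all levels in an interval.

### 2.3 Choice of prior

Suppose a researcher knows that $\mathbf Y$ is uniform on a smooth symmetric convex body, and knows that the $\tau$-contour is a sphere of a given radius. For $k=2$ this determines the distribution and implies $H_0$. For $k\ge3$, Theorem 1 shows that it need not imply $H_0$, and that the radius need not equal the absolute intercept.

The examples are bounded and have densities with connected support, so the consistency theorem of Guggisberg (2019) applies. For the directions in part 3, the posterior from a proper prior with full support concentrates outside $H_0$, although the contour is exactly spherical. The departures from $H_0$ constructed here are small, and no claim is made about how large they can be.

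It matters that the level is fixed. If the contours at *all* levels are concentric spheres, then all projections have the same quantiles. The Cramér–Wold theorem then gives spherical symmetry, and hence $H_0$.

## 3 Conclusion

Among uniform distributions on convex bodies, one spherical Tukey contour implies $H_0$ in the plane and in no higher dimension. Counterexamples occur at a dense set of levels, while the ball is locally unique at almost every level. This paper does not decide whether counterexamples exist at every level, or whether two spherical contours force a ball.

# Appendix

## A Review of Gegenbauer polynomials and cap volumes

Throughout, $k\ge3$, $\kappa=k/2$ and $\nu=\kappa-1$. Positive constants $c$ and $C$ may change from line to line. In terms of the Gegenbauer polynomials $C_n^\kappa$ and $C_l^\nu$, put

$$
P_n=C_n^\kappa/C_n^\kappa(1),\qquad \mu_n(\phi)=P_n(\cos\phi),\qquad Z_l=C_l^\nu .
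$$

The $Z_l$ are the zonal harmonics on $\mathcal S^{k-1}$. Write $\bar g$ for the mean of $g(\cos t)$ over a period. The following facts are classical (Szegő, 1975, Chapter 4; Olver et al., 2010, Chapter 18).

**(G1)** $Z_l'$ is a positive multiple of $P_{l-1}$. The polynomial $P_n$ has an antiderivative that is a combination of $P_{n-1}$ and $P_{n+1}$ with coefficients $O(1/n)$.

**(G2)** $P_n(\cos t)$ is a convex combination of the $\cos jt$ with $j\le n$. The product $P_iP_j$ is a convex combination of the $P_n$ with $n\le i+j$.

**(G3)** Let $\mathcal Mh(\cos t)$ be the average of $h(\cos t\cos\phi+\zeta\sin t\sin\phi)$ over $\zeta\in[-1,1]$, with weight $(1-\zeta^2)^\nu$. Then $\mathcal MP_n=\mu_n(\phi)P_n$.

**(G4)** Let $m=2j\le l$. By Dougall's formula, $Z_mZ_l$ involves only the $Z_i$ with $|i-l|\le m$. The coefficient of $Z_l$ is $\bar Z_m\varrho(m,l)$, where $\bar Z_m>0$ and

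$$
\varrho(m,l)=\frac{(l+\nu)\,\Gamma(l+1)\,\Gamma(l-j+\nu)\,\Gamma(l+j+2\nu)}{\Gamma(l+2\nu)\,\Gamma(l-j+1)\,\Gamma(l+j+\nu+1)}=\Big(1-\frac{j^2}{l^2}\Big)^{\nu-1}\big(1+O(1/l)\big).
$$

The first lemma locates the zeros of $\mu_n$. Write $\chi=\pi/2-\phi$ and $N=n+\kappa$.

**Lemma 1.** *Uniformly for $\phi$ in a compact subinterval of $(0,\pi/2)$ and large $n$,*

$$
\mu_n=A_n\sin\Theta_n,\qquad |A_n|\asymp n^{-\kappa},\qquad d\Theta_n/d\chi=N+O(1/N).
$$

*Hence $|\mu_n(\phi)|\asymp n^{-\kappa}\min\{1,n\operatorname{dist}(\phi,\mu_n^{-1}(0))\}$, and $|\mu_n'|\asymp n^{1-\kappa}$ at the zeros. For odd $n$ one has $\Theta_n=N\chi+O(1/N)$, and at every zero*

$$
\Theta_n=N\chi-\frac{\kappa\nu\tan\chi}{2N}+O(N^{-3}). \tag{2}
$$

*Proof.* As a function of $\chi$, $f=\mu_n\sin^\kappa\phi$ solves $f''+(N^2-W)f=0$, where $W=\kappa\nu\sec^2\chi$. Write $f=A\sin\Theta$ and $f'=NA\cos\Theta$, with $\Theta(0)=0$ for odd $n$ and $\Theta(0)=\pi/2$ for even $n$. Then

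$$
\Theta'=N-(W/N)\sin^2\Theta,\qquad A'/A=O(1/N).
$$

The explicit values of $P_n(0)$ and $P_n'(0)$ give $|A(0)|\asymp n^{-\kappa}$. This proves everything except (2).

For odd $n$,

$$
\Theta=N\chi-\frac1{2N}\int_0^\chi W+\frac1{2N}\int_0^\chi W\cos2\Theta .
$$

Since $\cos2\Theta=(\sin2\Theta)'/(2N)+O(N^{-2})$, two integrations by parts show that the last integral is $W\sin2\Theta/(2N)+O(N^{-2})$. At a zero, $\sin2\Theta=0$. ∎

For a body with radial function $r_0+g$, where $r_0>1$, let $V(\xi)$ be the volume of its intersection with $\{\mathbf y:\xi\cdot\mathbf y>1\}$, for $\xi\in\mathcal S^{k-1}$. For small smooth $g$ the cutting hyperplanes meet the boundary transversally, so $V$ depends smoothly on $g$ and $\xi$. Define

$$
T_rg(\xi)=r^{k-1}\int_{\{r\xi\cdot\omega>1\}}g(\omega)\,d\omega,\qquad T^{(i)}=\partial_r^iT_r\big|_{r=r_0},\qquad T=T^{(0)},
$$

where $\omega$ ranges over $\mathcal S^{k-1}$. The Gegenbauer differential equation gives

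$$
\int_z^1\frac{Z_l(x)}{Z_l(1)}(1-x^2)^{\nu-1/2}dx=\frac{(1-z^2)^{\nu+1/2}}{k-1}P_{l-1}(z),\qquad l\ge1. \tag{3}
$$

By the Funk–Hecke formula, $T_r$ therefore multiplies harmonics of degree $l\ge1$ by

$$
\mathsf t_l(r)=c\,(r^2-1)^{(k-1)/2}P_{l-1}(1/r). \tag{4}
$$

The zeros of $\mathsf t_l$ in $r>1$ are simple.

**Lemma 2.** *For $j\geq1$, the $j$th derivative of $V$ with respect to $g$ at $g=0$ is $(g_1,\dots,g_j)\mapsto T^{(j-1)}[g_1\cdots g_j]$.*

*Proof.* Replace the threshold $1$ by $b$, and average over $b$ against a smooth test function supported near $1$. Let $\Phi$ be the primitive of the test function that vanishes at $-\infty$. The averaged volume is

$$
\int_{\mathcal S^{k-1}}\int_0^{r_0+g(\omega)}\Phi(r\xi\cdot\omega)\,r^{k-1}dr\,d\omega .
$$

Differentiating under the integral proves the averaged identity. Both sides of the unaveraged identity are continuous in $b$, so they agree. ∎

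## B Proof of Theorem 1

The ball of radius $\sec\phi$ has the unit sphere as its contour at one level $\tau(\phi)$. The map $\phi\mapsto\tau(\phi)$ is a diffeomorphism from $(0,\pi/2)$ onto $(0,1/2)$. The goal is a non-spherical body, near such a ball, for which $V$ is constant.

### B.1 Choice of the angle

The next lemma selects a ball whose linearized problem has a sparse kernel.

**Lemma 3.** *Every open subinterval of $(0,\pi/2)$ contains an angle $\phi_0$ for which the set $\mathcal K=\{l\ge2\text{ even}:\mu_{l-1}(\phi_0)=0\}$ is nonempty and, with $m=\min\mathcal K$,*

*a) distinct elements of $\mathcal K$ differ by more than $m$;*

*b) $\sin j\phi_0\ne0$ for even $j$ with $2\le j\le m$;*

*c) $\varrho(m,m)<3/2$, and $\varrho(m,l)>3/4$ for $l\in\mathcal K\setminus\{m\}$.*

*Proof.* In the corresponding interval of $\chi$, choose $\chi_*=2\pi j_*/q_*$ with $q_*=2n_*+k$ and $n_*$ odd. Let $n\equiv n_*\pmod{2q_*}$ tend to infinity, so that $N\chi_*\in\pi\mathbb Z$. By Lemma 1, $\mu_n$ has a zero at $\chi_0=\chi_*+\delta$, where

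$$
\delta=b_0N^{-2}+O(N^{-4}),\qquad b_0=\tfrac12\kappa\nu\tan\chi_0\asymp1 .
$$

Put $\phi_0=\pi/2-\chi_0$.

Suppose $\mu_{n'}(\phi_0)=0$ with $n'$ odd, and put $N'=n'+\kappa$. Since $\delta\to0$ and $\delta\neq0$, the index $n'$ exceeds any fixed bound once $n$ is large. Because $N'\chi_*\in(\pi/q_*)\mathbb Z$, equation (2) gives

$$
N'\delta-b_0/N'+O(N'^{-3})\in(\pi/q_*)\mathbb Z .
$$

If $N'\delta\le\pi/(2q_*)$, the left side must vanish. Then $N'^2=b_0/\delta+O(1)=N^2+O(1)$, and so $n'=n$. Thus $m=n+1$, and every other element of $\mathcal K$ is at least $cn^2$. Part c) follows from (G4), because $(3/4)^{\nu-1}\le2/\sqrt3$.

For $1\le j\le m$ and large $n$,

$$
\operatorname{dist}(j\chi_0,\pi\mathbb Z)\ge j\delta\ge cj/n^2 .
$$

This proves b). If two elements of $\mathcal K\setminus\{m\}$ differed by such a $j$, subtracting the two instances of (2) would bound the same distance by $O(j/n^4)$. This proves a). ∎

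Fix $\phi_0$ and $m$ as in Lemma 3, with $\tau(\phi_0)\in J$, and put $r_0=\sec\phi_0$. From now on $\phi=\phi_0+\eta$. The next lemma controls the small divisors.

**Lemma 4.** *For every $\Lambda\ge1$ there are $n_\Lambda\geq m$ and arbitrarily small $\eta>0$ such that*

$$
|\mu_n(\phi)|\ge\Lambda\eta\,n^{-\kappa-1}\quad(n\ge n_\Lambda\text{ odd}),\qquad |\sin n\phi|\ge c\eta/n\quad(n\ge2\text{ even}). \tag{5}
$$

*Proof.* Use the variable $x=\chi/\pi$, and let $I$ be the interval of $x$ corresponding to $\eta\in[\epsilon,2\epsilon]$, where $\epsilon$ is small. A *bad point of index $q$* is either a fraction $a/q$ or, when $q=2n+k$ with $n$ odd, a zero of $\mu_n$. By (2), for large $q$ every bad point near $I$ is within $C/q^2$ of a fraction $a/q$. At most two bad points of index $q$ correspond to the same $a$.

Let $\Lambda_1\geq1$ be a large multiple of $\Lambda$. Forbid the open interval of radius $\Lambda_1\epsilon/q^2$ about each bad point of index $q\ge q_0$, where $q_0$ is large in terms of $\Lambda_1$. A point of $I$ that avoids the forbidden intervals of index at most $Q$ satisfies

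$$
|x-a/q|\ge\epsilon/(\pi q^2)\qquad(1\le q\le Q). \tag{6}
$$

For $q<q_0$, this holds on all of $I$ once $\epsilon$ is small. By (6) and Lemma 1, it suffices to find a point of $I$ that avoids all forbidden intervals.

Each index $q\le Q_0=1/\epsilon$ contributes $O(1)$ forbidden intervals meeting $I$. Their total length is $O(\Lambda_1\epsilon/q_0)\le|I|/2$. Hence $I$ contains a closed interval of length $c_0/Q_0^2$ avoiding them, for any sufficiently small constant $c_0$.

Put $M=\lceil\epsilon^{-1/3}\rceil$. Suppose a closed interval $I'\subset I$ of length $c_0/Q^2$ avoids the forbidden intervals of index at most $Q$, where $Q\ge Q_0$. A forbidden interval of index $q\in(Q,MQ]$ that meets $I'$ gives an integer pair $(a,q)$ with $|x'-a/q|\le C/q^2$ for some $x'\in I'$. Fix $x\in I'$. All these pairs lie in the parallelogram

$$
|q|\le MQ,\qquad |a-qx|\le(c_0M+C)/Q .
$$

If the pairs span the plane, Pick's theorem bounds their number by $O(c_0M^2+M)$. Otherwise they are multiples $j(a_1,q_1)$ of one primitive vector. In that case $j\le M$ if $q_1>Q$, and (6) gives $j^2\le C/\epsilon$ if $q_1\le Q$.

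In all cases there are $O(c_0M^2+M+\epsilon^{-1/2})$ such intervals. This is less than $M^2/4$ when $c_0$, and then $\epsilon$, are small. Each has length at most $2\Lambda_1\epsilon/Q^2<c_0/(MQ)^2$. Therefore one of the $M^2$ equal closed subintervals of $I'$ avoids them all. Repeating with $MQ$ in place of $Q$ gives nested intervals, and their common point is the required one. ∎

### B.2 Parametrization and approximate solution

Let $\vartheta$ be a small odd $\pi$-periodic real analytic function, and put $\theta(t)=t+\vartheta(t)$. Define

$$
\gamma(s)=\frac{\theta(s+\phi)-\theta(s-\phi)}2,\qquad \psi(s)=\frac{\theta(s+\phi)+\theta(s-\phi)}2,
$$

$$
(x(s),y(s))=\sec\gamma(s)\,(\cos\psi(s),\sin\psi(s)).
$$

This point is the intersection of the tangents to the unit circle at the angles $\theta(s+\phi)$ and $\theta(s-\phi)$. The curve is symmetric in both axes, and for $\vartheta=0$ it is the circle of radius $\sec\phi$. Rotating it about the $x$-axis gives an origin-symmetric convex body $K_\vartheta\subset\mathbb R^k$. Its radial function and its cap function $V$ will be regarded as functions of the first coordinate $\xi_1$.

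Put

$$
g_*=Z_m-\tfrac12\bar Z_m\varrho(m,m),
$$

and let $\Pi_{\mathcal K}$ be the projection onto the $Z_l$ with $l\in\mathcal K$. By (G4) and Lemma 3, for $l\in\mathcal K$,

$$
\Pi_{\mathcal K}(g_*^2)=0,\qquad \Pi_{\mathcal K}(g_*Z_l)=a_lZ_l,\qquad a_l=\bar Z_m\big(\varrho(m,l)-\tfrac12\varrho(m,m)\big)>0 . \tag{7}
$$

Also $\bar g_*=\bar Z_m-a_m>0$.

**Lemma 5.** *There are odd $\pi$-periodic trigonometric polynomials $\vartheta_1,\dots,\vartheta_4$ such that, for $\vartheta^{(0)}=\sum_{j\le4}\eta^j\vartheta_j$, the Taylor coefficients of $V$ in $\eta$ through order four are constant functions. The radial function of $K_{\vartheta^{(0)}}$ is $r_0+c\eta g_*+O(\eta^2)$ with $c>0$.*

*Proof.* First construct a formal radial function $r=r_0+\sum_j\epsilon^jg_j$, with even polynomials $g_j$ and $g_1=g_*$, for which $V$ is constant. On even polynomials modulo constants, $T$ is diagonal and vanishes exactly on the range of $\Pi_{\mathcal K}$. On that range $T^{(1)}$ is invertible, since the zeros in (4) are simple.

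By Lemma 2, the equations modulo constants are $Tg_1=0$, then $Tg_2+\frac12T^{(1)}[g_*^2]=0$, and then, for $j\ge3$,

$$
Tg_j+T^{(1)}[g_*g_{j-1}]=\text{an even polynomial determined by }g_1,\dots,g_{j-2}.
$$

The first equation holds, and the second is solvable by (7). For $j\ge3$, (7) allows one to add an element of the range of $\Pi_{\mathcal K}$ to $g_{j-1}$ so that the $\Pi_{\mathcal K}$-component of the equation holds. This leaves the earlier equations unchanged. The remaining components are solved by choosing $g_j$.

Next write $\operatorname{arcsec}r(\cos\psi)=\phi_0+\sum_j\epsilon^jF_j(\psi)$. The $F_j$ are even $\pi$-periodic trigonometric polynomials, and $F_1$ is a positive multiple of $g_*(\cos\psi)$. It remains to solve

$$
\gamma=\phi_0+\sum_j\epsilon^jF_j(\psi)
$$

for formal series $\eta=\sum_j\epsilon^j\eta_j$ and $\vartheta=\sum_j\epsilon^j\tilde\vartheta_j$.

At order $j$, the unknown $\eta_j$ adjusts the constant term, and a term $\sin ns$ in $\tilde\vartheta_j$ contributes $\sin n\phi_0\cos ns$. The only obstruction comes from even $n>0$ with $\sin n\phi_0=0$. By Lemma 3b, these resonant frequencies, if any, are the multiples of a single integer larger than $m$. So order one is solvable, and $\eta_1$ is the mean of $F_1$, which is positive.

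For $j\ge2$ and resonant $n$, adding $\sin ns$ to $\tilde\vartheta_{j-1}$ leaves the earlier equations unchanged. It changes the equation at order $j$ by

$$
\cos(n\phi_0)\,\big[\eta_1n\cos ns-F_1'(s)\sin ns\big].
$$

The second term has no resonant frequency, because $F_1'$ has mean zero and degree $m$. Since $\cos n\phi_0=\pm1$, all resonant terms at order $j$ can be removed. Finally, invert the series $\eta(\epsilon)$ and truncate. ∎

### B.3 The linearized operator

Even functions of $t$ and $s$ are identified with functions of $z=\cos t$ and $w=\cos s$. Subscripts $t$, $s$ and $w$ denote derivatives. The operator $\mathcal M$ acts on the variable $w$, with any dependence on $z$ held fixed.

For $\sigma\in[1/2,1]$, let $\|f\|_{\sigma,p}$ be the supremum of the derivatives through order $p$ of a periodic holomorphic function on $|\operatorname{Im}t|<\sigma$, or on the product of two such strips. For $h=\sum h_nP_n$, put

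$$
|h|_{\sigma,p}=\sum_n|h_n|(1+n)^pe^{\sigma n},
$$

and use product weights in two variables.

By (G2), $|\cdot|_{\sigma,p}$ is an algebra norm and dominates $\|\cdot\|_{\sigma,p}$. Conversely, for each $p$ there is $p'$ with $|h|_{\sigma,p}\le C\|h\|_{\sigma,p'}$. To see this, note that the $j$th Fourier coefficient of $h$ is $O(j^{-p'}e^{-\sigma j}\|h\|_{\sigma,p'})$. By orthogonality, $\cos jt$ is a combination of $P_0,\dots,P_j$ with coefficients $O(j^\kappa)$.

Call a function-valued map of $\vartheta$ *regular* if, for each $p$, it is holomorphic and bounded from some ball $\|\vartheta\|_{\sigma,p'}<\epsilon$ into $\|\cdot\|_{\sigma,p}$, uniformly in $\sigma$ and in real $\phi$ near $\phi_0$. Cauchy's estimates then bound its first two derivatives on a smaller ball. Regularity is preserved by:

- sums, products, real shifts, derivatives and $\mathcal M$;
- composition with a function that is holomorphic near the values taken at $\vartheta=0$;
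- division by $\sin t$, $\sin s$ or $\cos(t\pm s)-\cos\phi$, when the numerator vanishes at the zeros of the denominator.

The last property follows from Taylor's integral formula, since the zeros are simple and the strips are convex.

Define $G(\vartheta)(t)=V'(\cos\theta(t))$, where $V$ is the cap function of $K_\vartheta$. This is an odd function of $z$. The goal is to solve $G(\vartheta)=0$.

**Lemma 6.** *The map $G$ is regular. There are regular functions $A(z)$, $E(w)$ and $R(z,w)$ of $\vartheta$ such that, for real $\vartheta$ and real odd $\pi$-periodic $v$,*

$$
DG(\vartheta)[\theta_tv]=vG_t+A\,\mathcal M[h_w+Rh],\qquad h=E\cdot\big(v(s+\phi)-v(s-\phi)\big). \tag{8}
$$

*The functions $A$ and $E$ are even, and $R(-z,-w)=-R(z,w)$. At $\vartheta=0$, $A$ and $E$ are positive constants and $R=0$.*

*Proof.* Write $\theta=\theta(t)$, $x=x(s)$, $y=y(s)$ and $b=\sin\theta/\sin t$. The function $L(t,s)=x\cos\theta+y\sin\theta-1$ vanishes at $s=t\pm\phi$. Hence

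$$
L=(\cos(t-s)-\cos\phi)\,\ell(t,s),
$$

where $\ell$ is regular and equals $\sec\phi$ at $\vartheta=0$. Consequently

$$
Q:=y^2\sin^2\theta-(1-x\cos\theta)^2=-L(t,s)L(-t,s)=\Omega\Delta,
$$

where $\Omega=\ell(t,s)\ell(-t,s)$ and

$$
\Delta=(\cos(t-s)-\cos\phi)(\cos\phi-\cos(t+s))=\sin^2t\sin^2\phi-(w-z\cos\phi)^2 .
$$

*The function $G$.* Let $0<t<\pi$. At first coordinate $x$, the cutting hyperplane meets $K_\vartheta$ in a $(k-2)$-dimensional ball of squared radius $Q/\sin^2\theta$. The derivative of the cap volume in $\theta$ is the integral of $(\cos\theta-x)/\sin\theta$ over the section. With $\omega_{k-2}$ the volume of the unit $(k-2)$-ball, this gives

$$
V'(\cos\theta)=-\omega_{k-2}\sin^{-k-1}\theta\int(\cos\theta-x)\,Q_+^\nu\,dx . \tag{9}
$$

Substitute $w=z\cos\phi+\zeta\sin t\sin\phi$, so that $\Delta=(1-\zeta^2)\sin^2t\sin^2\phi$. Then

$$
G=-c_\phi\,b^{-k-1}\,\frac{\mathcal M[(\cos\theta-x)\,\Omega^\nu x_w]}{\sin^2t},\qquad c_\phi=\omega_{k-2}\sin^{k-1}\phi\int_{-1}^1(1-\zeta^2)^\nu d\zeta . \tag{10}
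$$

The numerator is even in $t$. It vanishes at $t=0$ and $t=\pi$, because $x(\phi)=1$ and $x(\pi+\phi)=-1$. Thus $G$ is regular.

*The variation of the body.* Vary $\vartheta$ by $\theta_tv$. The change of the evaluation point $\theta(t)$ contributes $vG_t$. Let $g$ be the variation of $y^2$ at fixed $x$, so that $g=2y(x_s\dot y-y_s\dot x)/x_s$. The Jacobian of $(x,y)$ with respect to $(\theta(s+\phi),\theta(s-\phi))$ is $\frac12\sec^2\gamma\tan\gamma$, and $x_s=-x_w\sin s$. Hence

$$
g=\frac{y\sec^2\gamma\tan\gamma}{x_w\sin s}\;\theta_t(s+\phi)\,\theta_t(s-\phi)\,\big(v(s+\phi)-v(s-\phi)\big). \tag{11}
$$

Differentiating (9) under the integral is permitted, because $\nu>0$ and $Q$ has simple zeros at the endpoints. The contribution of $g$ is

$$
-\frac{\nu\,\omega_{k-2}\sin^{k-3}\phi}{b^{k-1}\sin^2t}\int_{-1}^1Hg\,(1-\zeta^2)^{\nu-1}d\zeta,\qquad H=(\cos\theta-x)\,\Omega^{\nu-1}x_w . \tag{12}
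$$

*The factorization.* On the curve $s=t+\phi$ one has $\theta=\psi-\gamma$. Therefore, on this curve,

$$
\cos\theta-x=\tan\gamma\sin\theta,\qquad z\cos\phi-w=\sin t\sin\phi,
$$

$$
\ell(t,s)=\frac{\theta_t(t)\tan\gamma}{\sin\phi},\qquad \ell(-t,s)=\frac{b\,y}{\sin s}.
$$

The third identity follows by differentiating $L$ in $t$, and the fourth from $L(-t,s)=-2y\sin\theta$. Thus $H=A_0(z)B(w)(z\cos\phi-w)$ on the curve, where

$$
A_0=b\,(\theta_tb)^{\nu-1},\qquad B=\Big(\frac{\tan\gamma}{\sin\phi}\Big)^\nu\Big(\frac y{\sin s}\Big)^{\nu-1}x_w .
$$

Both sides are even in $t$ and in $s$, so they agree on all branches of $\Delta=0$. Dividing their difference by the two factors of $\Delta$ defines a regular function $R$ with

$$
H=A_0B\Big(z\cos\phi-w-\frac{\Delta R}{2\nu}\Big).
$$

At $\vartheta=0$, both $H$ and $A_0B(z\cos\phi-w)$ equal $\sec^{2\nu}\phi\,(z\cos\phi-w)$, so $R=0$.

Put $h=Bg$. Since $z\cos\phi-w=-\zeta\sin t\sin\phi$, an integration by parts in $\zeta$ gives

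$$
\int_{-1}^1Hg\,(1-\zeta^2)^{\nu-1}d\zeta=-\frac{A_0\sin^2t\sin^2\phi}{2\nu}\int_{-1}^1(h_w+Rh)(1-\zeta^2)^\nu d\zeta .
$$

Together with (11) and (12), this proves (8), with $A=\frac12c_\phi b^{1-k}A_0$. The parity statements follow by shifting $t$ and $s$ by $\pi$. ∎

For an odd function $f(w)$, let $\mathcal If$ be the antiderivative $h$ with $\int_0^{2\pi}h/E\,ds=0$. Define

$$
\mathcal Lf=\mathcal Mf+\mathcal Nf,\qquad \mathcal Nf=\mathcal M[R\,\mathcal If].
$$

Abbreviate $|f|=|f|_{\sigma,0}$ and $|f|_*=|f|_{\sigma,\kappa+1}$. By (G1), $|\mathcal If|_{\sigma,1}\le C|f|$. By Lemma 1, $|\mathcal Mh|_*\le C|h|_{\sigma,1}$. Expanding $R=\sum R_{ij}P_i(z)P_j(w)$ and using the algebra property gives

$$
|\mathcal Nf|_*\le C\,|R|_{\sigma,\kappa+1}\,|f|. \tag{13}
$$

Fix $p_0$ so large that, on a small ball of $\|\cdot\|_{\sigma,p_0}$, the maps $G$, $1/A$ and $1/E$ are holomorphic and bounded into $\|\cdot\|_{\sigma,0}$, and $R$ is holomorphic and bounded into $|\cdot|_{\sigma,\kappa+1}$. Then $\mathcal N$ is a Lipschitz function of $\vartheta$ in the operator norm of (13), and it vanishes at $\vartheta=0$. The next lemma inverts $\mathcal L$ for real $\vartheta$ satisfying

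$$
\|\vartheta-\eta\vartheta_1\|_{\sigma,p_0}\le(\|\vartheta_2\|_{1,p_0}+1)\,\eta^2 . \tag{14}
$$

**Lemma 7.** *There is a sequence $\eta\downarrow0$ satisfying the second bound in (5) with the following property. For every $\sigma\in[1/2,1]$, every real $\vartheta$ satisfying (14), and every odd $e$ with $|e|_*<\infty$, the equation $\mathcal Lf=e$ has a unique odd solution with $|f|<\infty$, and $|f|\le C\eta^{-1}|e|_*$.*

*Proof.* By (13) and (14), $|\mathcal Nf|_*\le C_0\eta|f|$, where $C_0$ does not depend on $\Lambda$. Take $\eta$ from Lemma 4. Let $\Pi$ be the projection onto the finitely many $P_{l-1}$ with $l\in\mathcal K$ and $l\le n_\Lambda$.

*The finite block.* The operator $\Pi\mathcal L\Pi$ is first computed up to $O(\eta^2)$, with a constant that may depend on $\Lambda$. By the Lipschitz bound, one may take $\vartheta=\eta\vartheta_1$ for this purpose.

Let $f=Z_l'$ be in the range of $\Pi$. Then $\mathcal If=h_0+O(\eta)$, where $h_0=Z_l-\bar Z_l$. The proof of Lemma 6 shows that $A\mathcal Lf$ is the variation of $V'$, evaluated at $\cos\theta$, caused by the variation $\mathcal If/B$ of $y^2$. The corresponding variation of the radial function is $c(h_0+\eta h_1)+O(\eta^2)$ for some smooth $h_1$. By Lemmas 2 and 5, the variation of $V$ is

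$$
c\big(Th_0+\eta Th_1+c'\eta\,T^{(1)}[g_*h_0]\big)+O(\eta^2),
$$

with $c,c'>0$, and this expansion may be differentiated.

Here $Th_0$ is constant, and $\Pi(Th_1)'=0$ by (4) and (G1). The remaining terms are $O(\eta)$. So replacing $\cos\theta$ by $z$, and $A$ by its value at $\eta=0$, changes them by $O(\eta^2)$. Using (7), one obtains $\Pi\mathcal L\Pi=\eta\mathsf B+O(\eta^2)$, where

$$
\mathsf BZ_l'=c\big(a_l\,\mathsf t_l'(r_0)Z_l'-\bar Z_l\,\mathsf t_m'(r_0)Z_m'\big).
$$

The matrix $\mathsf B$ is triangular, with off-diagonal entries in one row only. Its diagonal entries are nonzero, because $a_l>0$ and $a_m\ne\bar Z_m$.

The difference $\mathsf B-\operatorname{diag}(\mu_n'(\phi_0))$ is the limit of $\Pi\mathcal N\Pi/\eta$. Its norm from $|\cdot|$ to $|\cdot|_*$ is therefore at most $C_0$. By Lemma 1, $|\mu_n'(\phi_0)|(1+n)^{\kappa+1}\ge cn^2$ when $n+1\in\mathcal K$. Hence the weighted diagonal entries $|\mathsf B_{nn}|(1+n)^{\kappa+1}$ are bounded below, and the off-diagonal row is bounded above, independently of $\Lambda$ and $\sigma$. It follows that, for small $\eta$,

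$$
|\Pi\mathcal L\Pi f|_*\ge c_1\eta\,|\Pi f|,
$$

with $c_1>0$ independent of $\Lambda$ and $\sigma$.

*The full operator.* For small $\eta$, every odd $n$ outside the range of $\Pi$ satisfies $|\mu_n(\phi)|(1+n)^{\kappa+1}\ge\Lambda\eta$. For $n\geq n_\Lambda$ this is (5), and for the other $n$ it holds because $\mu_n(\phi_0)\ne0$. If $\mathcal Lf=e$ and $f^1=f-\Pi f$, then

$$
\Lambda\eta|f^1|\le|e|_*+C_0\eta|f|,\qquad c_1\eta|\Pi f|\le|e|_*+C_0\eta|f^1| .
$$

Now fix $\Lambda>2C_0(1+C_0/c_1)$. The two inequalities give $|f|\le C\eta^{-1}|e|_*$.

For existence, note that $\mu_n(\phi)\ne0$ for all odd $n$ when $\eta$ is small. Write the equation as $(I+\mathcal M^{-1}\mathcal N)f=\mathcal M^{-1}e$. The operator $\mathcal M^{-1}\mathcal N$ is the sum of a finite rank operator and an operator of norm at most $C_0/\Lambda<1$. The estimate gives injectivity, so the Fredholm alternative gives surjectivity. ∎

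### B.4 Completion of the proof

*Proof of Theorem 1.* Since $\vartheta^{(0)}$ is a trigonometric polynomial, (10) shows that $G(\vartheta^{(0)})$ is jointly holomorphic in $(\eta,t)$ for small complex $\eta$ and $|\operatorname{Im}t|<2$. By Lemma 5, its Taylor coefficients in $\eta$ through order four vanish for real $t$, and hence for all $t$. Thus $\|G(\vartheta^{(0)})\|_{1,0}=O(\eta^5)$.

Take $\eta$ from Lemma 7. Put $\sigma_0=1$, $\delta_j=2^{-j-2}$ and $\sigma_{j+1}=\sigma_j-\delta_j$. Suppose that $\vartheta^{(j)}$ is real and satisfies (14) at width $\sigma_j$, and put $\varepsilon_j=\|G(\vartheta^{(j)})\|_{\sigma_j,0}$.

Solve $\mathcal Lf=-G/A$ at width $\sigma_j-\delta_j/2$, and put $h=\mathcal If$. The function $h/E$ is real, even and $\pi$-periodic, with mean zero. Dividing its Fourier coefficients by $2\sin n\phi$ gives an odd $\pi$-periodic solution of

$$
v(s+\phi)-v(s-\phi)=h/E .
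$$

Set $\vartheta^{(j+1)}=\vartheta^{(j)}+\theta_tv$. Lemma 7, (5) and Cauchy's estimates give

$$
\|\vartheta^{(j+1)}-\vartheta^{(j)}\|_{\sigma_{j+1},p_0}\le C\eta^{-2}\delta_j^{-C}\varepsilon_j .
$$

By (8), $G+DG[\theta_tv]=vG_t$, and this term is quadratic in $\varepsilon_j$. Taylor's formula therefore gives

$$
\varepsilon_{j+1}\le C\eta^{-4}\delta_j^{-C}\varepsilon_j^2 .
$$

Since $\eta^{-4}\varepsilon_0=O(\eta)$, induction yields $\eta^{-4}\varepsilon_j\le(C\eta)^{2^j}$. The corrections have total norm $O(\eta^3)$, so (14) persists for small $\eta$. The iterates converge on $|\operatorname{Im}t|<1/2$ to a real analytic $\vartheta$ with $G(\vartheta)=0$.

The body $K=K_\vartheta$ thus has constant $V$. Its region $D_\tau$ is the unit ball for $\tau=V/\operatorname{vol}(K)$, and $\tau\to\tau(\phi_0)\in J$ as $\eta\to0$. Its boundary is real analytic, because $x$ and $y^2$ are analytic in $w$ and $x_w\neq0$. Its radial function is $r_0+c\eta g_*+O(\eta^2)$ in every $C^p$. For small $\eta$, the body is therefore convex and close to a ball. It is origin-symmetric with a nonconstant radial function, so it is not a ball. This proves parts 1 and 2.

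For part 3, put $S(\xi)=\int_K(\xi\cdot\mathbf y-1)_+\,d\mathbf y$. If $\beta_{\tau\mathbf u}=\mathbf 0$, the first condition in (1) gives $\alpha_{\tau\mathbf u}=-1$. Since $E\mathbf Y=\mathbf 0$, the second condition then says that the spherical gradient of $S$ vanishes at $-\mathbf u$. It suffices to show that $S$ is not constant. Now

$$
S(\xi)=\text{const}+c\eta\int_{\mathcal S^{k-1}}(r_0\,\xi\cdot\omega-1)_+\,g_*(\omega_1)\,d\omega+O(\eta^2).
$$

Put $z_0=\cos\phi_0$. By the Funk–Hecke formula, (3) and an integration by parts, the coefficient of $Z_m(\xi_1)$ in the integral is a positive multiple of

$$
\int_{z_0}^1(1-z^2)^{\nu+1/2}P_{m-1}(z)\,dz .
$$

By the Gegenbauer equation, this is a positive multiple of $P_{m-1}'(z_0)$, which is nonzero because $z_0$ is a simple zero. Hence $S$ is not constant for small $\eta$, and its gradient is nonzero on a nonempty open set.

Finally, every quantile hyperplane cuts off probability $\tau$, and so is tangent to the unit sphere. This gives

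$$
|\alpha_{\tau\mathbf u}|=\|\mathbf u-\Gamma_{\mathbf u}\beta_{\tau\mathbf u}\|=\sqrt{1+\|\beta_{\tau\mathbf u}\|^2}.
$$

Scaling $K$ by $1/r_0$ completes the proof. ∎

## C Proof of Theorem 2

By Lemma 1, in any compact subinterval of $(0,\pi/2)$ the set where $|\mu_n(\phi)|<n^{-\kappa-2}$ has measure $O(n^{-2})$. Apply the Borel–Cantelli lemma and discard the countably many zeros of the $\mu_n$. For almost every $\phi$ there is then $c>0$ with

$$
|\mu_n(\phi)|\ge c(1+n)^{-\kappa-2}\qquad(n\ge0). \tag{15}
$$

Fix such a $\phi$, and put $\tau=\tau(\phi)$ and $r_0=\sec\phi$.

Let $K$ be close to the unit ball in $C^{4k}$, and suppose that $D_\tau$ is a ball. The projection quantiles of $K$ are uniformly close to those of the unit ball, and hence so are the center and radius of $D_\tau$. Translate and scale so that $D_\tau$ is the unit ball. The radial function becomes $r_0+g$, with $\|g\|_{C^{4k}}$ small, and $V(\xi)=\tau\operatorname{vol}(K)$ for all $\xi$.

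In polar coordinates, $V$ differs from its linear approximation by $O(\|g\|_\infty^2)$. Indeed, the indicator of $\{r\xi\cdot\omega>1\}$ changes as $r$ moves from $r_0$ to $r_0+g(\omega)$ only for $\omega$ in a band of measure $O(\|g\|_\infty)$. The same error bound holds for the volume. Therefore

$$
\Big\|Tg-\tau r_0^{k-1}\int_{\mathcal S^{k-1}} g\Big\|_\infty\le C\|g\|_\infty^2 .
$$

On harmonics of degree $l\ge1$, the operator on the left has the multiplier (4). On constants its multiplier is positive, since the fraction of a sphere cut off at distance one increases with its radius, and $\tau$ is an average of these fractions over radii below $r_0$.

By (15), Sobolev embedding and the Cauchy–Schwarz inequality in the harmonic expansion,

$$
\|g\|_{H^{-\kappa-2}}\le C\|g\|_{H^k}^2\le C\|g\|_{H^{-\kappa-2}}\|g\|_{H^{2k+\kappa+2}} .
$$

Since $2k+\kappa+2\le4k$, the last factor is small. Hence $g=0$, and $K$ is a ball. ∎
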